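# Under SETH, Grid Search Is Essentially Optimal for $k$-center Sets Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-center sets clustering, the input is a collection of point sets in $\mathbb{R}^d$ of total size $n$. The task is to find $k$ balls of the smallest common radius such that every set lies inside a single ball. For constant $d$, Hossain and Raichel obtain a $(1+\varepsilon)$-approximation in $O(nk^{k+1}/\varepsilon^{dk})$ time by trying every placement of the centers on a grid. When all sets are singletons, the exponent $dk$ is known to drop to $O(k^{1-1/d})$.

We give conditional lower bounds which rule out such savings for sets. Assuming the Strong Exponential Time Hypothesis (SETH), for every $d\ge2$ and $0<\delta<1$ there is no $(1+\varepsilon)$-approximation with running time $f(k)\,n^{o(k)}/\varepsilon^{(1-\delta)dk}$. This holds even when the set sizes are bounded in terms of $d$ and $\delta$. Thus, as $k$ grows, the exponent of grid search is optimal, including its leading constant. Assuming only the Exponential Time Hypothesis (ETH), we rule out $f(k)(n/\varepsilon)^{o(k)}$ time already for sets of at most two points in the plane.

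**2012 ACM Subject Classification** Theory of computation → Computational geometry

**Keywords and phrases** Clustering, $k$-center, approximation schemes, conditional lower bounds

## 1 Introduction

The $k$-center problem asks for $k$ balls of the smallest common radius which cover $n$ given points in $\mathbb{R}^d$. For constant $d$ it has a simple approximation scheme. A constant factor approximation confines the optimal centers to $O(k/\varepsilon^d)$ grid cells, and one tries every choice of $k$ cells. For fixed $k$ there are $O(1/\varepsilon^{dk})$ choices.

For points this enumeration is very wasteful. Agarwal and Procopiuc [1] compute a $(1+\varepsilon)$-approximation in $O(n\log k)+(k/\varepsilon)^{O(k^{1-1/d})}$ time, and an exact solution in $n^{O(k^{1-1/d})}$ time. Under ETH both exponents are optimal up to constant factors. This was shown by Chitnis and Saurabh [4] for centers taken from the input, and recently by Blank et al. [2] for unrestricted centers.

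### Sets Clustering

Xu and Xu [14] studied the generalization in which the input is a collection $\mathcal{P}=\{P_1,\dots,P_m\}$ of point sets of total size $n$, and each $P_i$ must be contained in one ball. Hossain and Raichel [6], who denote this objective by $cost_{\infty,\infty}$, showed that two basic $k$-center algorithms carry over. The greedy algorithm is still a 2-approximation, and grid search gives a $(1+\varepsilon)$-approximation in $O(nk^{k+1}/\varepsilon^{dk})$ time [6, Theorem 4].

Does the faster scheme of [1] carry over as well? To our knowledge, the best lower bound on the exponent in fixed dimension is the $\Omega(k^{1-1/d})$ inherited from points. In the plane this leaves the whole range from $\sqrt k$ to $2k$ open. We show that under SETH the answer is at the top of the range.

- **Every fixed dimension:** Assume SETH, and let $d\ge2$ and $0<\delta<1$. In Section 4 we show that there is a $\gamma>0$ such that, for every sufficiently large fixed $k$, no $(1+\varepsilon)$-approximation runs in $O(n^{\gamma k}/\varepsilon^{(1-\delta)dk})$ time. The sets in the hard instances have size bounded in terms of $d$ and $\delta$. So among schemes that are near linear in $n$, the best exponent of $1/\varepsilon$ is $dk-o(k)$.
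- **Pairs in the plane:** Assume ETH. In Section 5 we show that there is a $\gamma>0$ such that, for every sufficiently large fixed $k$, no $(1+\varepsilon)$-approximation runs in $O((n/\varepsilon)^{\gamma k})$ time, even for sets of at most two points in $\mathbb{R}^2$. Likewise no exact algorithm runs in $O(n^{\gamma k})$ time. Thus going from one point per set to two raises the optimal exponent from $\Theta(\sqrt k)$ to $\Theta(k)$.

Both bounds also hold when the centers must be input points. The condition $d\ge2$ is needed, since on the line the decision problem is interval piercing. In the first result the set size grows as $\delta\to0$, and we leave open whether pairs already require the full exponent $dk-o(k)$.

To reach the exponent $dk$, almost every coordinate of almost every center must carry almost $\log(1/\varepsilon)$ bits of a truth assignment. There are three obstacles.

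First, the centers that cover a given set form a convex region, so the available tests are one-sided. We cannot afford an auxiliary center per coordinate to supply the other side. Instead we test each center in opposite directions, bound the sums of the measured values over large groups, and use a conservation law to show that all these bounds are nearly tight.

Second, balls are curved. Treating them as halfspaces is valid only within distance $\sqrt\varepsilon$, which would lose half of the exponent. We therefore construct a conservation law for the curved tests which holds to any prescribed order.

Third, each group of tests must be realizable by a single set. We arrange this by placing the centers on small convex arcs spread along a large concave one.

Our gadgets build on known ideas. One-sided constraints between coordinates underlie the geometric constraint problems of Marx and Sidiropoulos [10]. Blank et al. [2] hold centers in place with anchor points, and exploit linear relations among the displacements of a center in different directions. Packing many Boolean variables into each of a constant number of choices is standard in SETH lower bounds, as in Pătraşcu and Williams [12].

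Exponents linear in $k$ are known to be conditionally necessary for several other geometric problems. Marx and Pilipczuk [9] showed this for covering planar points by $k$ of a given family of convex polygons or rectangles, and Cohen-Addad et al. [5] for $k$-median with given candidate centers in $\mathbb{R}^4$. Chan, He, and Yu [3] gave a near-$n^k$ bound for discrete $k$-center in dimension $7k$. These results concern the exponent of $n$ in exact algorithms.

## 2 Setup

We follow the notation of [6]. For a center $c$ and a finite set $P\subset\mathbb{R}^d$, let $f_\infty(c,P)=\max_{p\in P}\|c-p\|$. We say that $c$ *$r$-covers* $P$ if $f_\infty(c,P)\le r$. Since we study only $cost_{\infty,\infty}$, we drop its subscripts and write
$$cost(C,\mathcal{P})=\max_i\min_{c\in C}f_\infty(c,P_i),\qquad optcost(k,\mathcal{P})=\min_{C\subset\mathbb{R}^d,\ |C|=k}cost(C,\mathcal{P}).$$
We write $[N]=\{1,\dots,N\}$. Inequalities between vectors are coordinatewise. We often use the fact that rational unit vectors are dense in the unit sphere.

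Our reductions produce rational coordinates with $O(\log(1/\varepsilon))$ bits. Running times refer to the word RAM, and factors polynomial in the bit length do not affect any of the bounds.

▶ **Observation 1.** *A $(1+\varepsilon/2)$-approximation distinguishes $optcost(k,\mathcal{P})\le1$ from $optcost(k,\mathcal{P})>1+\varepsilon$. It suffices to check whether the returned centers have cost at most $1+\varepsilon$.*

We use the following hypotheses and facts from [7, 8], where $v$ is the number of variables or vertices.

- ETH states that for some $\sigma>0$, 3-SAT has no $O(2^{\sigma v})$ time algorithm. It implies the same statement for graph 3-coloring.
- SETH states that for every $\sigma>0$ there is a $q$ such that $q$-SAT has no $O(2^{(1-\sigma)v})$ time algorithm.
- The sparsification lemma states that for every $q$ and $\xi>0$ there is a constant $\Lambda$ with the following property. In $2^{\xi v}\mathrm{poly}(v)$ time, any $q$-CNF formula can be written as a disjunction of at most $2^{\xi v}$ many $q$-CNF formulas on the same variables, each with at most $\Lambda v$ clauses.

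Call a CNF formula *$B$-spread* if it comes with a partition of its variables into $B$ *blocks* of equal size, such that no clause contains two variables of the same block. We always discard formulas with an empty clause.

▶ **Lemma 2.** *Assume SETH. For every $0<\sigma<1$ there are $q$ and $B_0$ such that, for every fixed $B\ge B_0$, satisfiability of $B$-spread $q$-CNF formulas cannot be decided in $O(2^{(1-\sigma)v})$ time.*

**Proof.** Choose $q$ so that $q$-SAT has no $O(2^{(1-\sigma/2)v})$ time algorithm. Sparsify a given formula with $\xi=\sigma/8$. In each resulting formula, at most $\xi v$ variables occur in more than $\Delta=\lceil\Lambda q/\xi\rceil$ clauses, and we try all values of these variables. Each remaining variable shares a clause with at most $(q-1)\Delta$ others. So we can greedily color the variables with $\chi=q\Delta$ colors such that no clause repeats a color.

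Let $B\ge B_0=\chi(1+1/\xi)$ and $w=\lceil v/(B-\chi)\rceil$. Cut each color class into pieces of size $w$ and at most one smaller piece. This gives at most $v/w+\chi\le B$ pieces. Padding with unused variables yields a $B$-spread formula with $Bw\le(1+\xi)v+B$ variables. An algorithm as in the statement would therefore solve $q$-SAT in time
$$2^{2\xi v}\cdot2^{(1-\sigma)(1+\xi)v}\,\mathrm{poly}(v)\le2^{(1-5\sigma/8)v}\,\mathrm{poly}(v),$$
a contradiction. ◀

## 3 Encoding Clauses as Point Sets

Fix a set $S$ of $k$ rational points, called *sites*, in the plane spanned by the first two coordinate axes of $\mathbb{R}^d$. After scaling, we will force one center to lie near each site. The displacements $(y_s)_{s\in S}$ of the centers, which are vectors in $\mathbb{R}^d$, form a *placement*.

For a unit vector $u$ and $\|y\|\le1/2$, define
$$\varphi_u(y)=u\cdot y+1-\sqrt{1-\|y\|^2+(u\cdot y)^2}.$$
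The level sets of $\varphi_u$ lie on unit spheres, and
$$u\cdot y\ \le\ \varphi_u(y)\ \le\ u\cdot y+\|y\|^2. \tag{1}$$

▶ **Lemma 3.** *Let $\|y\|\le1/2$, $|\tau|\le1/2$, $0<\varepsilon\le1$, and $p=-(1-\tau)u$. If $\varphi_u(y)\le\tau$ then $\|y-p\|\le1$. If $\|y-p\|\le1+\varepsilon$ then $\varphi_u(y)\le\tau+2\varepsilon$.*

**Proof.** Let $a=u\cdot y+1-\tau\ge0$ and $b=\|y\|^2-(u\cdot y)^2\le1/4$. Then $\|y-p\|^2=a^2+b$ and $\varphi_u(y)-\tau=a-\sqrt{1-b}$. This gives the first claim. For the second,
$$\varphi_u(y)-\tau\le\sqrt{(1+\varepsilon)^2-b}-\sqrt{1-b}\le\frac{3\varepsilon}{2\sqrt{3/4}}\le2\varepsilon.$$ ◀

▶ **Definition 4.** *A* port *is a pair $\pi=(s,u)$ of a site and a rational unit vector, called its direction. Its* reading *in a placement is $\varphi_\pi=\varphi_u(y_s)$, and its halfspace is $H(\pi)=\{x: u\cdot(x-s)\le0\}$. A* pattern *is a non-empty set $\Pi$ of ports with distinct sites such that:*

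- *(P1) the site of each port of $\Pi$ lies in the interior of $H(\pi)$ for every other $\pi\in\Pi$;*
- *(P2) the convex hull of the sites of $\Pi$ contains no other site.*

*The pattern is* clean *if $\bigcap_{\pi\in\Pi}H(\pi)$ contains no other site. Given (P1), this condition implies (P2).*

A *threshold clause* is a disjunction $\bigvee_\pi[\varphi_\pi\le\tau_\pi]$ over ports with distinct sites, where the thresholds $\tau_\pi$ are rational. A placement satisfies it *with slack $2\varepsilon$* if $\varphi_\pi\le\tau_\pi+2\varepsilon$ for some $\pi$. The clause is *$\rho$-close* to a pattern $\Pi$ if it uses the same sites, its directions are within distance $\rho$ of those of $\Pi$, and all $|\tau_\pi|\le\rho$.

▶ **Lemma 5.** *Fix $S$ and a finite family of patterns. There is a $\rho>0$ such that the following holds for all rational $0<\varepsilon\le\eta\le\rho$. Let $\Phi$ be a set of threshold clauses, each $\rho$-close to a pattern of the family. Then with $O(1+|\Phi|)$ arithmetic operations one can build a collection $\mathcal{P}$ such that:*

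- *(a) if a placement with all $\|y_s\|\le\eta$ satisfies $\Phi$, then $optcost(k,\mathcal{P})\le1$;*
- *(b) if $optcost(k,\mathcal{P})\le1+\varepsilon$, then a placement with all $\|y_s\|\le2d\eta$ satisfies $\Phi$ with slack $2\varepsilon$.*

*The collection consists of $dk$ pairs and one set per clause. For a clause close to $\Pi$, this set has at most $2|\Pi|+2$ points. It has two points if $|\Pi|=1$, or if $|\Pi|=2$ and $\Pi$ is clean.*

**Proof.** Write a halfspace as $\{x:w\cdot(x-o)\le0\}$ with $\|w\|=1$, taking $(o,w)=(s,u)$ for the halfspace of a port.

To each pattern $\Pi$ with $|\Pi|\ge2$ we attach a list of halfspaces, starting with those of its ports. If $\Pi$ is not clean we add more. The convex hull of its sites is a polygon or a segment, so within the plane it is an intersection of at most $|\Pi|+2$ halfspaces. Push these slightly outward, perturb them so that $o$ and $w$ are rational, and add them to the list. They contain the sites of $\Pi$ in their interiors, and by (P2) every other site is outside one of them.

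For $\lambda>0$ and any site $x$,
$$\|\lambda x-(\lambda o-w)\|^2=1+2\lambda\,w\cdot(x-o)+\lambda^2\|x-o\|^2.$$
This exceeds $1$ if $x$ is outside the halfspace. It is below $1$ if $x$ is in the interior and $\lambda$ is small. Fix a rational $\lambda$ which is small enough in all of the finitely many cases. Let $Q_\Pi$ consist of the points $\lambda o-w$ for the halfspaces on the list of $\Pi$. Then there is a $\mu>0$ such that for all these patterns:

1. for $(s,u)\in\Pi$, the point $\lambda s$ is within distance $1-\mu$ of all points of $Q_\Pi$ except $\lambda s-u$;
2. for any other site $s$, the point $\lambda s$ is at distance at least $1+\mu$ from some point of $Q_\Pi$.

Choose $\rho$ so that $6\sqrt\rho$ is smaller than $1$, than $\mu$, and than all distances between scaled sites. The collection $\mathcal{P}$ contains the following sets.

- For a clause close to $\Pi$ with $|\Pi|\ge2$, take $Q_\Pi$ and replace each port's point $\lambda s-u$ by $\lambda s-(1-\tau)u'$. Here $u'$ and $\tau$ are the clause's direction and threshold at $s$. Each point moves by at most $2\rho$.
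- For a clause with a single port $(s,u)$ and threshold $\tau$, take the pair $\{\lambda s-(1-\tau)u,\ \lambda s+(1-\eta)u\}$.
- For each site $s$ and each standard basis vector $e$, take the *anchor* $\{\lambda s\pm(1-\eta)e\}$.

For (a), use the centers $c_s=\lambda s+y_s$. By the triangle inequality, $c_s$ is within distance $1$ of its anchor points and of the second point of each one-port pair at $s$. If a clause is satisfied at $s$, then by Lemma 3 the center $c_s$ is within distance $1$ of that port's point. When $|\Pi|\ge2$, it is within distance $1-\mu+3\rho<1$ of the remaining points of the set.

For (b), consider an anchor or a one-port pair at $s$. Its two points are at least $2(1-\rho)$ apart, and its midpoint is within $\rho$ of $\lambda s$. So any center which $(1+\varepsilon)$-covers it is at distance at most
$$\sqrt{(1+\rho)^2-(1-\rho)^2}+\rho\le3\sqrt\rho$$
from $\lambda s$. The $k$ balls of radius $3\sqrt\rho$ around the scaled sites are disjoint. Hence each contains exactly one center $c_s=\lambda s+y_s$ of an optimal solution, and this center covers all such pairs at $s$. The anchors give $|y_s\cdot e|\le\eta+\varepsilon$ for each basis vector $e$, so $\|y_s\|\le2d\eta$.

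Now take a clause with at least two ports, and a site $s$ which it does not use. Some point of the clause's set is at distance at least $1+\mu-3\sqrt\rho-2\rho>1+\varepsilon$ from $c_s$. Thus the set of every clause is covered by the center of one of its own sites, and Lemma 3 completes the proof. ◀

Next we use threshold clauses to bound a vector of readings from above by some member of a given list. Assume $\varepsilon\le\eta\le1/(4d)$, and let
$$T=\varepsilon\mathbb{Z}\cap[-4d\eta,\,4d\eta].$$
For a pattern $\Pi$ and a list $A\subseteq T^\Pi$, let $\mathrm{Dom}(\Pi,A)$ consist of the clauses
$$\bigvee_{\pi\in\Pi}[\varphi_\pi\le\tau_\pi-\varepsilon]\qquad\text{for all }\tau\in T^\Pi\text{ such that no }\alpha\in A\text{ has }\alpha\ge\tau.$$
Their thresholds have absolute value at most $5d\eta$.

▶ **Lemma 6.** *Consider a placement with all $\|y_s\|\le2d\eta$.*

- *(a) If some $\alpha\in A$ has $\varphi_\pi\le\alpha_\pi$ for all $\pi\in\Pi$, then $\mathrm{Dom}(\Pi,A)$ is satisfied.*
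- *(b) If $\mathrm{Dom}(\Pi,A)$ is satisfied with slack $2\varepsilon$, then some $\alpha\in A$ has $\varphi_\pi\le\alpha_\pi+2\varepsilon$ for all $\pi\in\Pi$.*

**Proof.** For (a), every $\tau$ which defines a clause has a coordinate with $\tau_\pi>\alpha_\pi$. There $\varphi_\pi\le\alpha_\pi\le\tau_\pi-\varepsilon$.

For (b), let $\tau_\pi$ be $\varphi_\pi-2\varepsilon$ rounded up to a multiple of $\varepsilon$. By (1) we have $|\varphi_\pi|\le3d\eta$, so $\tau\in T^\Pi$. Since $\varphi_\pi>(\tau_\pi-\varepsilon)+2\varepsilon$ for every $\pi$, the clause for $\tau$ cannot belong to $\mathrm{Dom}(\Pi,A)$. Hence some $\alpha\in A$ has $\alpha_\pi\ge\tau_\pi\ge\varphi_\pi-2\varepsilon$ for all $\pi$. ◀

## 4 $k$-center Sets Clustering in Fixed Dimension

### 4.1 A Conservation Law

If readings were linear, those in opposite directions would sum to zero. In fact $\varphi_u(y)+\varphi_{-u}(y)$ can be of order $\|y\|^2$. We remove this error to any desired order by using more directions and reparametrizing each reading. The spanning property used below is classical in the theory of ridge functions (see [13]), and we include its proof. It will be important that the number of directions does not depend on how narrowly they are confined.

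▶ **Lemma 7.** *Let $L\ge1$ be an integer and $D=\binom{d+L+1}{d}$. Let $W$ be a non-empty open subset of the unit sphere of $\mathbb{R}^d$ with $W\cap-W=\emptyset$. There are a set $U\subset W$ of $D$ rational unit vectors spanning $\mathbb{R}^d$, and rational polynomials $g_u(x)=x+O(x^2)$ for $u\in U\cup-U$, such that*
$$\sum_{u\in U\cup-U}g_u(\varphi_u(y))=O(\|y\|^{L+2})\qquad\text{as }y\to0.$$

**Proof.** We claim that for each $r\ge1$, the powers $(u\cdot y)^r$ with rational $u\in W$ span the homogeneous polynomials of degree $r$ in $y$. Otherwise some non-zero linear functional $F$ vanishes on all these powers. The map $u\mapsto F((u\cdot y)^r)$ is a homogeneous polynomial in $u$. It is non-zero, because its coefficients are positive multiples of the values of $F$ on the monomials. Yet by density and homogeneity it vanishes on the open cone over $W$, which is impossible.

For each $r=1,\dots,L+1$, choose directions whose $r$th powers form a basis. This uses fewer than $D$ directions. Add further rational directions from $W$ to obtain $U$. The case $r=1$ shows that $U$ spans $\mathbb{R}^d$.

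Start with $g_u(x)=x$ for all $u$. Each $\varphi_u$ is analytic at $0$, has rational Taylor coefficients, and equals $u\cdot y+O(\|y\|^2)$. The directions come in opposite pairs, so the sum in the statement has no terms of degree below $2$.

Now process $r=2,\dots,L+1$ in order. Write the degree $r$ part of the current sum as $\sum_{u\in U}c_u(u\cdot y)^r$ with rational $c_u$, and subtract $c_ux^r$ from $g_u$ for each $u\in U$. Since $\varphi_u(y)^r=(u\cdot y)^r+O(\|y\|^{r+1})$, this cancels the degree $r$ part and leaves lower degrees unchanged. ◀

### 4.2 Placing the Sites

Lemma 7 uses directions in opposite pairs. By (P1), however, reversing all directions of a pattern with at least two ports never gives a pattern. The two orientations must therefore be grouped in different ways.

▶ **Lemma 8.** *For integers $R,t\ge2$ there are sites $s_{ij}$, for $i\in[R]$ and $j\in[t]$, and non-empty open subsets $W_{ij}$ of the unit sphere with $W_{ij}\cap-W_{ij}=\emptyset$, such that the following hold. We call $\{s_{i1},\dots,s_{it}\}$ the $i$th* row.

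- *(a) Any non-empty set of ports $(s_{ij},u)$ with $u\in W_{ij}$, at most one from each row, is a pattern.*
- *(b) For each $i$, any $t$ ports $(s_{i1},-u_1),\dots,(s_{it},-u_t)$ with $u_j\in W_{ij}$ form a pattern.*

**Proof.** Let $x_j=j/(8t)$, and for a small rational $\theta>0$ set
$$s_{ij}=(i,-i^2)+\theta\,(x_j,\ x_j^2-2ix_j).$$
Row $i$ lies on a convex parabola. Its tangent $\ell_{ij}$ at $s_{ij}$ has slope $-2i+2x_j$, and the other sites of the row are strictly above $\ell_{ij}$.

Consider the line through $(i,-i^2)$ of slope $-2i+\zeta$, where $|\zeta|\le1/2$. For $i'\ne i$, it passes above $(i',-i'^2)$ at vertical distance $(i'-i)^2+\zeta(i'-i)\ge1/2$. So for small enough $\theta$ we have the following.

> $(*)$ Every line through a site of row $i$, with slope within $1/2$ of $-2i$, passes strictly above all sites of the other rows.

In particular this applies to $\ell_{ij}$. Hence (P1) holds in (a) for the upward normals of the lines $\ell_{ij}$, and in (b) for their downward normals. These are finitely many strict inequalities. They remain true when each upward normal is replaced by any vector in a small neighborhood $W_{ij}$ on the unit sphere of $\mathbb{R}^d$.

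In (b), property (P2) holds because a row has diameter $O(\theta)$, while distinct rows are at distance at least $1-O(\theta)$.

In (a), let $s_{ij}$ be an unused site. It suffices to find a line through it which is strictly above all used sites. If no site of row $i$ is used, take $\ell_{ij}$. Otherwise exactly one site $s_{ij'}$ of this row is used. The line through $s_{ij}$ and $s_{ij'}$ has slope $-2i+x_j+x_{j'}$, which is within $1/4$ of $-2i$. Rotate it slightly about $s_{ij}$ so that it passes above $s_{ij'}$, and apply $(*)$. ◀

### 4.3 The Reduction

Fix positive integers $d\ge2$, $t\ge2$, $L$, $q$, and $B$. Let $D$ be as in Lemma 7, and let $k=Bt^2$. Hidden constants may depend on all of these. We reduce from a $B$-spread $q$-CNF formula $\Psi$ with $v$ variables, where $v$ is large. The sites, ports, and polynomials below do not depend on $\Psi$, so they can be built into the reduction.

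**Ports and groups.** Take the $k$ sites of Lemma 8 with $R=Bt$. Split the rows into $B$ *bands* of $t$ rows each, one band for each block of $\Psi$. At each site $s=s_{ij}$ apply Lemma 7 to $W_{ij}$. Number the resulting directions $u_{s,1},\dots,u_{s,D}$ so that the first $d$ are linearly independent. Call $(s,u_{s,a})$ the $a$th *up port* of $s$, and $(s,-u_{s,a})$ its $a$th *down port*. There are $M=2Dk$ ports, and each port $\pi$ has a polynomial $g_\pi$ from Lemma 7.

Partition the ports into $M/t$ *groups* of size $t$ as follows.

- For each row and each $a\in[D]$, the $a$th down ports of the row form a group.
- For each band, each $j\in[t]$, and each $a\in[D]$, the $a$th up ports of the sites $s_{ij}$ with $i$ in the band form a group.

The up ports with $a\le d$ are the *storage ports*, and their groups are the *storage groups*. By Lemma 8, each group is a pattern. So is any union of storage groups from distinct bands.

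**Scales.** At each site, the map from $y_s$ to its $d$ storage readings fixes $0$ and has an invertible derivative there. By the inverse function theorem there is an integer constant $K\ge1$ such that, at every site, each sufficiently small $x\in\mathbb{R}^d$ is the vector of storage readings of some $y_s$ with $\|y_s\|\le K\|x\|_\infty$. Set
$$\ell=\left\lceil\frac{v}{dkL}\right\rceil,\qquad N=2^{L\ell},\qquad\eta=2^{-\ell},\qquad h=\frac{\eta}{KN},\qquad\varepsilon=\frac{h}{20M}.$$
Then
$$N^{dk}=\Theta(2^v),\qquad|T|=O(N),\qquad1/\varepsilon=\Theta(N^{1+1/L}). \tag{2}$$

For large $v$, every $g_\pi$ has derivative between $1/2$ and $2$ on $[-4d\eta,4d\eta]$. Moreover $\varepsilon=\Theta(\eta^{L+1})$, while the error in Lemma 7 is $O(\eta^{L+2})$. Summing over the sites, for large $v$ every placement with all $\|y_s\|\le2d\eta$ satisfies
$$\Big|\sum_\pi g_\pi(\varphi_\pi)\Big|\le\varepsilon. \tag{3}$$

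**Storing an assignment.** Each band has $dt^2$ storage ports. Pad each block of $\Psi$ to $dt^2L\ell$ variables, and give $L\ell$ of them to each storage port of its band. For a storage port $\pi$, identify the $N$ assignments of its variables with the elements of
$$V_\pi=\{0,h,\dots,(N-1)h\}\subset T.$$
For all other ports let $V_\pi=T$.

**Budgets and clauses.** A *budget* $b$ assigns to each group $G$ a multiple $b_G$ of $\varepsilon$, such that $|b_G|\le9td\eta$ and $\sum_Gb_G\le4M\varepsilon$. There are $O(N^{M/t})$ budgets. Given a budget, define
$$A_G=\Big\{\alpha\in\prod_{\pi\in G}V_\pi\ :\ b_G-\varepsilon<\sum_{\pi\in G}g_\pi(\alpha_\pi)\le b_G\Big\}.$$
Let $\Phi_b$ consist of two types of threshold clauses.

1. For every group $G$, include $\mathrm{Dom}(G,A_G)$.
2. For every clause of $\Psi$, let $G_1,\dots,G_r$ be the storage groups which hold its variables. Here $r\le q$, and the groups lie in distinct bands because $\Psi$ is $B$-spread. For every $\beta\in A_{G_1}\times\dots\times A_{G_r}$ whose assignment falsifies the clause, include
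$$\bigvee_{\pi\in G_1\cup\dots\cup G_r}[\varphi_\pi\le\beta_\pi-h].$$

All thresholds are $O(\eta)$, so for large $v$ Lemma 5 turns $\Phi_b$ into a collection $\mathcal{P}_b$. Its sets have at most $2qt+2$ points. Since $\Psi$ has $O(v^q)$ clauses and $v=O(\log N)$, its total size is $n=O(N^{qt+1})$. It can be built by direct enumeration in $O(N^{3qt})$ time.

▶ **Lemma 9.** *If $\Psi$ is satisfiable, then $optcost(k,\mathcal{P}_b)\le1$ for some budget $b$.*

**Proof.** Take a placement whose storage readings encode a satisfying assignment. By the choice of $K$, we may assume that all $\|y_s\|\le KNh=\eta$.

Let $\alpha_\pi$ be $\varphi_\pi$ rounded up to a multiple of $\varepsilon$. Then $\alpha_\pi\in V_\pi$ for every port, and $\alpha_\pi=\varphi_\pi$ for storage ports. Let $b_G$ be $\sum_{\pi\in G}g_\pi(\alpha_\pi)$ rounded up to a multiple of $\varepsilon$. Then $|b_G|\le8td\eta+\varepsilon$, and by (3),
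$$\sum_Gb_G\le\sum_\pi g_\pi(\varphi_\pi)+2M\varepsilon+\frac Mt\varepsilon\le4M\varepsilon.$$
So $b$ is a budget. The restriction of $\alpha$ to each group $G$ lies in $A_G$, and hence the type 1 clauses hold by Lemma 6(a).

Consider the type 2 clause for some $\beta$. As $\beta$ falsifies a clause of $\Psi$, it differs from $\alpha$ on one of its groups $G$. Suppose that $\alpha\ge\beta$ on $G$. Then some coordinate of $\alpha$ is larger by at least $h$, so
$$\sum_{\pi\in G}g_\pi(\alpha_\pi)-\sum_{\pi\in G}g_\pi(\beta_\pi)\ge h/2>\varepsilon.$$
This is impossible for two members of $A_G$. Hence some $\pi\in G$ has $\varphi_\pi=\alpha_\pi\le\beta_\pi-h$, and the clause holds. Now apply Lemma 5(a). ◀

▶ **Lemma 10.** *If $optcost(k,\mathcal{P}_b)\le1+\varepsilon$ for some budget $b$, then $\Psi$ is satisfiable.*

**Proof.** By Lemma 5(b), a placement with all $\|y_s\|\le2d\eta$ satisfies $\Phi_b$ with slack $2\varepsilon$. Apply Lemma 6(b) to each group. Since the groups partition the ports, we obtain one value $\alpha_\pi$ per port, such that $\varphi_\pi\le\alpha_\pi+2\varepsilon$ and the restriction of $\alpha$ to each group $G$ lies in $A_G$.

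We show that these upper bounds are nearly tight. Let $\Delta_\pi=g_\pi(\alpha_\pi)-g_\pi(\varphi_\pi)$. Each $\Delta_\pi$ is at least $-4\varepsilon$. On the other hand, by (3),
$$\sum_\pi\Delta_\pi\le\sum_Gb_G+\varepsilon\le5M\varepsilon.$$
Therefore each $\Delta_\pi\le9M\varepsilon$. As $g_\pi'\ge1/2$, every port satisfies
$$\varphi_\pi\ge\alpha_\pi-18M\varepsilon>(\alpha_\pi-h)+2\varepsilon. \tag{4}$$

The values $\alpha_\pi$ at the storage ports define an assignment. If it falsified a clause of $\Psi$, the corresponding restriction of $\alpha$ would define a type 2 clause. By (4), that clause would not be satisfied with slack $2\varepsilon$. So the assignment satisfies $\Psi$. ◀

▶ **Theorem 11.** *Assume SETH. For every $d\ge2$ and $0<\delta<1$ there are constants $z$, $k_0$, and $\gamma>0$ such that the following holds for every fixed $k\ge k_0$. No algorithm, given $0<\varepsilon<1$ and a collection $\mathcal{P}$ of total size $n$ whose sets have at most $z$ points in $\mathbb{R}^d$, computes a $(1+\varepsilon)$-approximation for $k$-center sets clustering in time*
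$$O\big(n^{\gamma k}/\varepsilon^{(1-\delta)dk}\big).$$
*In particular, there is no such algorithm with running time $f(k)\,n^{o(k)}/\varepsilon^{(1-\delta)dk}$ for any function $f$.*

**Proof.** Take $q$ and $B_0$ from Lemma 2 with $\sigma=\delta/2$. Set
$$L=\lceil8/\delta\rceil,\quad D=\binom{d+L+1}{d},\quad t=\lceil8D/\delta\rceil,\quad z=2qt+2,\quad\gamma=\frac{\delta}{8(qt+1)}.$$
None of these depends on $k$.

Suppose the algorithm exists for some sufficiently large $k$. Let $B=\lfloor k/t^2\rfloor\ge B_0$ and $k'=Bt^2>k-t^2$. Given a $B$-spread $q$-CNF formula, build the collections $\mathcal{P}_b$ with $k'$ sites. To each add $k-k'$ singletons, at distance more than $4$ from each other and from all other points. At radius at most $1+\varepsilon$ each of these needs a center of its own. By Lemmas 9 and 10 and Observation 1, running the algorithm with accuracy $\varepsilon/2$ on every collection decides satisfiability.

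By (2) and $n=O(N^{qt+1})$, one run takes $O(N^E)$ time, where
$$E=\frac{\delta k}{8}+\Big(1+\frac\delta8\Big)(1-\delta)dk\le\Big(1-\frac{13\delta}{16}\Big)dk.$$
For large $k$ this dominates the $O(N^{3qt})$ construction time. There are $O(N^{2Dk'/t})$ budgets, and $2Dk'/t\le\delta k/4\le\delta dk/8$. So the exponent of $N$ in the total time is at most
$$\Big(1-\frac{11\delta}{16}\Big)dk\le\Big(1-\frac{5\delta}{8}\Big)dk',$$
where the inequality holds for large $k$ because $k'>k-t^2$. Since $N^{dk'}=\Theta(2^v)$, the total time is $2^{(1-5\delta/8)v}\,\mathrm{poly}(v)$. This contradicts Lemma 2. ◀

▶ **Remark 12.** Some loss in the exponent is unavoidable, since for fixed $d$ and $k$ the last center need not be enumerated. Given $k-1$ centers from the grid of [6, Theorem 4], sort the sets by decreasing cost. A best last center is the center of the minimum enclosing ball of some prefix. The radius of the prefix increases with its length while the cost of the remaining sets decreases. So binary search with linear time enclosing ball computations [11] finds this center in $O(n\log n)$ time.

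This gives a $(1+\varepsilon)$-approximation in $O(n\log n/\varepsilon^{d(k-1)})$ time. Under SETH, the best exponent of $1/\varepsilon$ among schemes near linear in $n$ thus lies between $dk-o(k)$ and $dk-d$.

## 5 $k$-center Sets Clustering for Pairs

We now let $d=2$, and use only one-port patterns and clean two-port patterns. By Lemma 5, all resulting sets are pairs. Here we only seek an exponent linear in $k$, so we can afford to give each center a helper and to use the linear approximation (1).

**Sites.** Fix an integer $\kappa$. Let $o=(-2,0)$, and let $e_1,\dots,e_\kappa$ be distinct rational unit vectors whose angles from the positive $x$-axis lie between $20^\circ$ and $30^\circ$. The *left main sites* are $s_i=o+e_i$, and the *helper* of $s_i$ is $s_i^*=o+e_i/2$. Reflecting in the $y$-axis gives the *right main sites* $s_1',\dots,s_\kappa'$ and their helpers. There are $4\kappa$ sites in total.

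For a main site $s$ with helper $s^*$, let $u_s=2(s^*-s)$. This is a unit vector, and we let $u_s^\perp$ be a unit vector perpendicular to it. For positive rationals $c,\theta$ with $c^2+\theta^2=1$, define
$$w_s^\pm=\pm c\,u_s^\perp-\theta\,u_s,\qquad\Pi_s^\pm=\{(s,w_s^\pm),\ (s^*,-w_s^\pm)\}.$$

▶ **Lemma 13.** *For every left main site $s$ and right main site $s'$, the set $\{(s,u_s),(s',u_{s'})\}$ is a clean pattern. If $\theta$ is small enough, so are all the sets $\Pi_s^\pm$.*

**Proof.** The left sites lie in the unit disk around $(-2,0)$, and the right sites in the unit disk around $(2,0)$. The halfplane of $(s_i,u_{s_i})$ is $\{x:e_i\cdot(x-o)\ge1\}$. It meets the left disk only at $s_i$. It contains the right disk in its interior, because $4\cos30^\circ-1>1$. Together with the symmetric statement, this proves the first claim.

For $\Pi_s^\pm$, property (P1) holds since $w_s^\pm\cdot(s^*-s)=-\theta/2<0$. Its two halfplanes intersect in a strip. The line through $s$ and $s^*$ contains no other site of their disk, and it misses the opposite disk because $4\sin20^\circ>1$. Any fixed point off this line is outside the strip once $\theta$ is small enough. ◀

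Fix such $c$ and $\theta$. For a large integer $N$ let
$$\eta=N^{-5},\qquad\varepsilon=\eta^2=N^{-10},\qquad h=N^{-9}/2.$$

**Selecting a value.** Fix a main site $s$, and omit the subscript $s$ from $u$, $w^\pm$, and $\Pi^\pm$. For $a\in[N]$ let $x_a=a/N^2$, and define the rational unit vector
$$u(a)=\frac{(1-x_a^2)\,u+2x_a\,u^\perp}{1+x_a^2}=\cos\omega_a\,u+\sin\omega_a\,u^\perp.$$
The angles $\omega_a=2\arctan x_a$ increase with $a$ and are at most $2/N$. For $a\ne b$,
$$1-u(a)\cdot u(b)=\frac{2(x_a-x_b)^2}{(1+x_a^2)(1+x_b^2)}\ge N^{-4}. \tag{5}$$

The value $a$ will be represented by $y_s=\eta\,u(a)$ and $y_{s^*}=(a\eta/N)\,u^\perp$. For this placement, the linear parts of the two readings of $\Pi^\pm$ are
$$\big(\eta\,w^\pm\cdot u(a),\ \mp ca\eta/N\big).$$
Round both entries up to multiples of $\varepsilon$, and add $\varepsilon$ to each. Let $A^\pm$ be the list of the resulting vectors over all $a\in[N]$. Let $\mathrm{Sel}(s)$ consist of $\mathrm{Dom}(\Pi^+,A^+)$, $\mathrm{Dom}(\Pi^-,A^-)$, and the one-port clause $[\varphi_{-u}(y_{s^*})\le\varepsilon]$.

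▶ **Lemma 14.** *The following hold for sufficiently large $N$.*

- *(a) The placement representing $a$ satisfies $\mathrm{Sel}(s)$, and has $\varphi_{u(b)}(y_s)\le\eta-h$ for all $b\ne a$.*
- *(b) If a placement with all displacements at most $4\eta$ satisfies $\mathrm{Sel}(s)$ with slack $2\varepsilon$, then $\varphi_{u(a)}(y_s)>\eta-h+2\varepsilon$ for some $a\in[N]$.*

**Proof.** In (a), both displacements have length at most $\eta$. By (1), each reading exceeds its linear part by at most $\varepsilon$. So the one-port clause holds, and the other clauses hold by Lemma 6(a). By (5), for $b\ne a$ we have $\varphi_{u(b)}(y_s)\le\eta-N^{-9}+\varepsilon\le\eta-h$.

For (b), Lemma 6(b) and (1) give $a^+,a^-\in[N]$ such that, for both signs,
$$w^\pm\cdot y_s\le\eta\,w^\pm\cdot u(a^\pm)+4\varepsilon,\qquad-w^\pm\cdot y_{s^*}\le\mp ca^\pm\eta/N+4\varepsilon.$$
The one-port clause gives $u\cdot y_{s^*}\ge-3\varepsilon$. Adding the two inequalities for $y_{s^*}$, and using $w^++w^-=-2\theta u$, we get
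$$-6\varepsilon\le2\theta\,u\cdot y_{s^*}\le c\,(a^--a^+)\,\eta/N+8\varepsilon.$$
For large $N$ we have $c\eta/N>14\varepsilon$, and therefore $a^+\le a^-$.

For large $N$, the quantity $w^-\cdot u(a)=-c\sin\omega_a-\theta\cos\omega_a$ decreases with $a$. So with $a=a^+$, both signs satisfy
$$w^\pm\cdot\big(y_s-\eta\,u(a)\big)\le4\varepsilon.$$
Now $-u(a)=\mu_+w^++\mu_-w^-$, where
$$\mu_\pm=\frac12\Big(\frac{\cos\omega_a}{\theta}\mp\frac{\sin\omega_a}{c}\Big).$$
For large $N$ both coefficients are non-negative, and their sum is at most $1/\theta$. Combining the two inequalities with these coefficients gives
$$\varphi_{u(a)}(y_s)\ge u(a)\cdot y_s\ge\eta-4\varepsilon/\theta.$$
This exceeds $\eta-h+2\varepsilon$ for large $N$, since $h/\varepsilon=N/2$. ◀

▶ **Theorem 15.** *Assume ETH. There are constants $\gamma>0$ and $k_0$ such that the following holds for every fixed $k\ge k_0$. For collections of total size $n$ whose sets have at most two points in $\mathbb{R}^2$, no algorithm computes a $(1+\varepsilon)$-approximation for $k$-center sets clustering in $O((n/\varepsilon)^{\gamma k})$ time, where $0<\varepsilon<1$ is part of the input. Likewise, no algorithm decides whether $optcost(k,\mathcal{P})\le1$ in $O(n^{\gamma k})$ time.*

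**Proof.** Let $\sigma>0$ be such that 3-coloring has no $O(2^{\sigma v})$ time algorithm. Set $\gamma=\sigma/200$ and $\kappa=\lfloor k/4\rfloor$, and assume $\kappa\ge\max\{3,24/\sigma\}$.

Given a graph on $v$ vertices, add isolated vertices and split the vertex set into $\kappa$ parts of size $\lceil v/\kappa\rceil$. Identify the assignments of three colors to each part with $[N]$, where $N=3^{\lceil v/\kappa\rceil}$. Say that $(i,a)$ and $(j,b)$ *conflict* in either of two cases:

- $i=j$ and $a\ne b$;
- some edge has an endpoint in part $i$ whose color under $a$ equals the color under $b$ of its other endpoint in part $j$. Here $i=j$ is allowed.

The graph is 3-colorable if and only if there are $a_1,\dots,a_\kappa,b_1,\dots,b_\kappa\in[N]$ such that no $(i,a_i)$ conflicts with any $(j,b_j)$.

Let $\Phi$ contain $\mathrm{Sel}(s)$ for every main site $s$. For each ordered conflicting pair $(i,a)$, $(j,b)$, also include the clause
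$$\big[\varphi_{u_s(a)}(y_s)\le\eta-h\big]\ \vee\ \big[\varphi_{u_{s'}(b)}(y_{s'})\le\eta-h\big],\qquad\text{where }s=s_i\text{ and }s'=s_j'.$$
The patterns of Lemma 13 and the one-port patterns $\{(s^*,-u_s)\}$ do not depend on $N$. All thresholds are $O(\eta)$, and $\|u_s(a)-u_s\|\le2/N$. So for large $N$, Lemma 5 applies and yields a collection $\mathcal{P}$ of pairs.

If the graph is 3-colorable, represent $a_i$ at $s_i$ and $b_j$ at $s_j'$. Each conflict clause names, at one of its two sites, a value other than the represented one. So all clauses hold by Lemma 14(a), and $optcost(4\kappa,\mathcal{P})\le1$.

Conversely, suppose $optcost(4\kappa,\mathcal{P})\le1+\varepsilon$. Lemma 5(b) gives a placement satisfying $\Phi$ with slack $2\varepsilon$, and Lemma 14(b) gives a value at each main site. If a left value and a right value conflicted, their clause would fail even with slack $2\varepsilon$. Hence the graph is 3-colorable.

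Add $k-4\kappa$ distant singletons as in the proof of Theorem 11. Since $|T|=O(N^5)$, the instance has size $n=O(N^{10})$, and it can be built in $O(N^{12})=O(3^{\sigma v/2})$ time. As $k\le5\kappa$, either algorithm from the statement would then decide 3-colorability in additional time
$$O(N^{20\gamma k})=O(N^{100\gamma\kappa})=O(3^{\sigma v/2}).$$
Since $\sqrt3<2$, this contradicts the choice of $\sigma$. ◀

Theorem 15 holds in every dimension $d\ge2$, since projecting the centers onto the plane of the input does not increase the cost. For fixed $d$, both of its bounds are tight up to the constant in the exponent. For approximation this follows from grid search. For the exact problem, each center can be taken to be the center of the minimum enclosing ball of at most $d+1$ input points, which gives an $n^{O(dk)}$ time algorithm.

▶ **Remark 16.** Theorems 11 and 15 also hold for the discrete variant of [6, Remark 5], where the centers must be input points. Add as singletons all points of a grid of side length $\varepsilon/(4d)$ that lie within distance $2\eta$ of a scaled site. There are $O((\eta/\varepsilon)^d)$ of them, which is within the size bounds of both reductions. In a positive instance, moving each center to a nearest grid point gives cost at most $1+\varepsilon/4$. Negative instances still have cost above $1+\varepsilon$. After scaling by $1/(1+\varepsilon/4)$, the two cases are separated as before, with $\varepsilon/2$ in place of $\varepsilon$.
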